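\documentclass[11pt,reqno]{amsart}

\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsfonts,amsthm,a4wide}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bbH}{\mathbf{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\keywords{chordal metric, robust control, stabilizability, Nevanlinna characteristic, plurisubharmonic functions}

\subjclass{Primary 93D15, 30D35; Secondary 93B36, 30H80, 32U05}

\title[A Harnack inequality for the chordal distance]{A Harnack inequality for the chordal distance, and a universal radius of stabilizability}
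\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $P$ and $Q$ be $p\times m$ meromorphic transfer functions on the unit disc whose pointwise chordal distance is everywhere at most $\eps\in(0,1)$. We prove that their Nevanlinna characteristics satisfy $T(Q)\leq K\,T(P)+r\,c_K$, where $K=(1+\eps)/(1-\eps)$, $r=\min\{p,m\}$ and $c_K$ is explicit. Both constants are optimal. It follows that if $P$ is stabilizable over $H^\infty$, then so is $Q$ (in general by another controller), however small the stability margin of $P$ may be. We also determine how much margin can be lost. Over all such pairs with complex coefficients in which $P$ has optimal margin at least $b$, the infimum of the optimal margin of $Q$ is $b^{2rK}$, up to powers of $\log(e/b)$ and constants depending on $\eps,p,m$.
\end{abstract}

\maketitle

\section{Introduction}

The refined chordal distance $d_{c,r}$ of Sasane \cite{Sasb}, like the $\nu$-metric of Vinnicombe \cite{Vin}, is designed to make stabilizability a robust property of the plant. If $\mu(P)$ is the largest stability margin that controllers can achieve for $P$, then the main inequality of \cite{Sasb} gives, for single input single output plants,
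\begin{equation}
\label{eq_old}
\mu(Q)\geq \mu(P)-d_{c,r}(P,Q).
\end{equation}
This leaves two questions unanswered.
\begin{enumerate}
\item In \eqref{eq_old}, the perturbed plant $Q$ is assumed to have a coprime factorization. Over $H^\infty$, that is the same as assuming it to be stabilizable \cite{Smi}. Does chordal closeness to a stabilizable plant {\em force} a transfer function to be stabilizable, and how close must it be?
\item The bound is empty once the distance reaches $\mu(P)$, and $\mu(P)$ can be arbitrarily small. What happens to the margin at larger distances?
\end{enumerate}
We answer both questions for the ring $H^\infty$ and any finite numbers $m$ of inputs and $p$ of outputs. The chordal distance is measured inside the disc, and not only on its boundary.

The radius in the first question is $1$, the diameter of the whole space. Thus every meromorphic function at chordal distance less than $1$ from a stabilizable plant is stabilizable. It need not be known beforehand to be a quotient of bounded functions. The answer to the second question is a power law. At distance $\eps\in(0,1)$, the worst case is that a margin $b$ becomes
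$$
b^{\,2\min\{p,m\}\frac{1+\eps}{1-\eps}},
$$
up to logarithmic factors. Both results come from a sharp inequality between the Nevanlinna characteristics of two functions at chordal distance less than $1$. The precise statements are Theorems~\ref{thm_harnack}, \ref{thm_radius} and \ref{thm_exponent}.

\section{Background, known results and related literature}

In the factorization approach to control, a plant is stabilizable if some controller puts all the closed loop transfer functions in a given ring of stable systems, here $H^\infty$. Since a model is only an approximation, one wants to know which properties of a nominal plant $P$ are shared by the plants $Q$ near it.

El-Sakkary \cite{ElS} proposed measuring nearness by the chordal distance on the Riemann sphere. Partington \cite[Theorem~4.3.4]{Par} showed that a stable controller for $P$ stabilizes a small chordal ball about $P$, and \cite{Sasa} carries this over to abstract rings. The matrix version of the chordal distance is the pointwise gap of Qiu and Davison \cite{QiuDav}; see also Schumacher \cite{Sch}. Robustness theorems of the same kind are known for the gap metric \cite{GeoSmi}, the $\nu$-metric \cite{Vin,BalSas}, and $d_{c,r}$ \cite{Sasb}. In these theorems the controller is kept fixed, and the admissible radius tends to $0$ with $\mu(P)$. Here the controller may depend on $Q$. The object of study is stabilizability itself, and we make no claim that one controller serves a whole ball.

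The link with function theory is known. Yamashita \cite{Yam} introduced the functions of uniformly bounded characteristic. Treil and Wick \cite[Theorem~0.2 and Proposition~0.5]{TreWic} proved that a holomorphic family of finite dimensional subspaces admits a bounded holomorphic projection exactly when the Green potential of its curvature is bounded. In control terms, this says that the stabilizable plants are those of uniformly bounded characteristic. Lemma~\ref{lem_margin} is a quantitative form of this fact.

What has been missing, as far as we know, is a comparison between the characteristics of two chordally close functions. The characteristic is an integral of the squared spherical derivative, and chordal closeness gives no pointwise comparison of the derivatives. We obtain the comparison from an explicit plurisubharmonic function of pairs of subspaces (Proposition~\ref{prop_psh}). The same function, combined with Poletsky's theorem on analytic discs \cite{Pol,BuSch}, shows that the comparison is sharp.

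The constructions in Section~\ref{sec_exponent} are in the spirit of known lower bounds for the corona problem. Rao \cite{Rao} and Tolokonnikov \cite{Tol} found that the corona constant can enter squared, and Treil \cite{Trea} found that the exponent can grow with the size of the matrices. Our task is to produce both effects by a small chordal perturbation, while the nominal plant exhibits neither.

\section{Notation}

We work on the unit disc $\mD$, with boundary $\mT$. The distances and margins are conformally invariant, so the results on stabilizability hold equally in the right half plane. Coefficients are complex throughout. Vectors carry the Euclidean norm $|\cdot|$, and matrices the operator norm $\|\cdot\|$.

\medskip

\begin{center}
\begin{tabular}{|c||l|}\hline
Notation & Meaning \\ \hline\hline
$p$, $m$, $n$, $r$ & numbers of outputs and inputs, $n=p+m$, $r=\min\{p,m\}$\\ \hline
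$\Gr$ & Grassmannian of $m$-dimensional subspaces of $\mC^n$\\ \hline
$\wedge G$ & exterior product of the columns of $G$, so $|{\wedge G}|^2=\det G^*G$\\ \hline
$\kappa$, $d_c$, $d_e$ & pointwise, uniform and essential chordal distances; \eqref{eq_kappa}, \eqref{eq_dist}\\ \hline
$\mu$ & optimal stability margin; Definition~\ref{def_margin}\\ \hline
$T$, $T^*$ & characteristic and uniform characteristic; Definition~\ref{def_char}\\ \hline
$K$, $c_K$ & Harnack constants; \eqref{eq_K}\\ \hline
$\calR$ & rational functions without poles in $\overline{\mD}$\\ \hline
\end{tabular}
\end{center}

\section{Setup and preliminaries}

Two subspaces $E,F\in\Gr$ have principal angles $\theta_1,\dots,\theta_m\in[0,\pi/2]$, of which at most $r$ are nonzero. They are characterized by decompositions $E=\bigoplus E_j$ and $F=\bigoplus F_j$, where $E_j,F_j$ are lines at angle $\theta_j$ and the spaces $E_j+F_j$ are mutually orthogonal. We put
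\begin{equation}
\label{eq_kappa}
\kappa(E,F):=\max_j\sin\theta_j=\max_{v\in E,\ |v|=1}\operatorname{dist}(v,F).
\end{equation}
This is the norm of the difference of the two orthogonal projections, so it is a metric. For orthogonal direct sums it is the maximum over the summands.

A {\em curve} is a holomorphic map $E:\mD\to\Gr$. Holomorphic vector bundles over $\mD$ are trivial, so every curve has a {\em frame}, that is, a holomorphic $n\times m$ matrix function $G$ with $\ran G(z)=E(z)$ for all $z$. For two curves we define
\begin{equation}
\label{eq_dist}
d_c(E,F):=\sup_{z\in\mD}\kappa(E(z),F(z)),\qquad
d_e(E,F):=\limsup_{|z|\to1}\kappa(E(z),F(z)).
\end{equation}

A {\em plant} is any $p\times m$ matrix $P$ of meromorphic functions on $\mD$. Its graph $\{(P(z)u,u):u\in\mC^m\}$ extends across the poles to a curve, with which we identify $P$. If $p=m=1$, then
$$
\kappa(P(z),Q(z))=\frac{|P(z)-Q(z)|}{\sqrt{1+|P(z)|^2}\sqrt{1+|Q(z)|^2}}.
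$$
In that case $d_e$ is the norm of $\kappa$ in the $C^*$-algebra that \cite{Sasb} attaches to $H^\infty$. The distance $d_{c,r}$ equals $d_e$ if a winding number condition holds, and equals $1$ otherwise. So $d_e$ is a lower bound for both $d_c$ and $d_{c,r}$.

\begin{definition}
\label{def_margin}
An $m\times p$ meromorphic matrix $C$ {\em stabilizes} $P$ if $\det(I-CP)\not\equiv0$ and
$$
\bbH(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
$$
has entries in $H^\infty$. If such a $C$ exists, then $P$ is {\em stabilizable}. The {\em optimal stability margin} $\mu(P)$ is the supremum of $1/\|\bbH(P,C)\|_\infty$ over all stabilizing $C$, and is $0$ if there are none.
\end{definition}

\begin{definition}
\label{def_char}
The {\em characteristic} of a curve $E$ with frame $G$ is
$$
T(\rho,E):=\frac1{2\pi}\int_0^{2\pi}\log|{\wedge G}(\rho e^{it})|\,dt-\log|{\wedge G}(0)|,\qquad 0<\rho<1.
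$$
It is independent of the frame, nonnegative, and nondecreasing in $\rho$. We write $T(E)=T(1,E)$ for its limit as $\rho\to1$. The {\em uniform characteristic} is $T^*(E):=\sup_\varphi T(E\circ\varphi)$, where $\varphi$ runs over the automorphisms of $\mD$.
\end{definition}

For $p=m=1$, this is the Nevanlinna characteristic in the Ahlfors--Shimizu form. Given $\eps\in(0,1)$, we set
\begin{equation}
\label{eq_K}
K:=\frac{1+\eps}{1-\eps},\qquad
c_K:=\frac12\log(1+K)-\frac K2\log\Big(1+\frac1K\Big).
\end{equation}
We can now state the three main results.

\begin{theorem}
\label{thm_harnack}
Let $0<\eps<1$, and let $E,F$ be curves with $d_c(E,F)\leq\eps$. Then
\begin{equation}
\label{eq_harnack}
T(\rho,F)\leq K\,T(\rho,E)+r\,c_K\qquad(0<\rho\leq1).
\end{equation}
For every $\eps,p,m$, equality holds at $\rho=1$ for a pair of polynomial plants. Moreover, $K$ cannot be replaced by a smaller number, even if $rc_K$ is replaced by an arbitrary constant.
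\end{theorem}

\begin{theorem}
\label{thm_radius}
If $P$ is a stabilizable plant and $Q$ is any plant of the same size with $d_e(P,Q)<1$, then $Q$ is stabilizable. In particular, this holds if $d_c(P,Q)<1$.
\end{theorem}

No winding number condition is needed here. It follows that the stabilizable plants form an open and closed subset of the space of all plants in the metric $d_c$. The number $1$ cannot be increased, since $d_c\leq 1$ always. Section~\ref{sec_examples} shows that $d_e$ cannot be replaced by the chordal distance of the boundary values.

\begin{theorem}
\label{thm_exponent}
For $0<\eps<1$ and $0<b\leq1$, let
$$
\mu_\eps(b):=\inf\big\{\mu(Q): P,Q\textrm{ are }p\times m\textrm{ plants},\ \mu(P)\geq b,\ d_c(P,Q)\leq\eps\big\}.
$$
There are positive constants $C_1,C_2$, depending only on $\eps,p,m$, such that
\begin{equation}
\label{eq_exponent}
C_1\,b^{2rK}\Big(\log\frac eb\Big)^{-1}\;\leq\;\mu_\eps(b)\;\leq\;C_2\,b^{2rK}\Big(\log\frac eb\Big)^{2r-1}.
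\end{equation}
The upper bound remains true if $P$ is required to be polynomial (hence stable) and $Q$ rational.
\end{theorem}

Thus the exponent $2rK$ is exact. We do not determine the exact power of the logarithm.

The rest of this section contains two lemmas that are known in substance. A {\em projection onto} a curve $E$ is a bounded holomorphic $n\times n$ matrix function $\Pi$ with $\Pi(z)^2=\Pi(z)$ and $\ran\Pi(z)=E(z)$ for all $z\in\mD$.

\begin{lemma}
\label{lem_proj}
A plant $P$ is stabilizable if and only if there is a projection $\Pi$ onto it. In that case, $\mu(P)=\sup_\Pi 1/\|\Pi\|_\infty$.
\end{lemma}

\begin{proof}
If $C$ stabilizes $P$, then $\bbH(P,C)$ is a projection onto $P$. Conversely, a projection onto $P$ has the form $\Pi=\left[\begin{smallmatrix}P\\ I\end{smallmatrix}\right][X\;\;Y]$, with $X,Y$ bounded and $XP+Y=I$. If $\det Y\not\equiv0$, then $\Pi=\bbH(P,-Y^{-1}X)$.

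In general, take a point $z_0$ that is not a pole of $P$, and let $B:=\left[\begin{smallmatrix}P(z_0)\\ I\end{smallmatrix}\right][0\;\;I]$. Each $\Pi_t:=\Pi+t\,\Pi B(I-\Pi)$ is a projection onto $P$, and $\Pi_1(z_0)=B$. So the corresponding determinant $\det Y_t(z_0)$ is a polynomial in $t$ with value $1$ at $t=1$. It is therefore nonzero for all small $t\neq0$, and $\|\Pi_t\|_\infty\to\|\Pi\|_\infty$ as $t\to0$.
\end{proof}

We use this formula to define $\mu(E)$ for every curve $E$. We need the corona theorem with the estimate of Uchiyama (see \cite[Appendix~3]{Nik} and \cite[Section~0]{Treb}):

\smallskip

\noindent {\em There is an absolute constant $C_0$ such that, if $g$ is a holomorphic column vector on $\mD$ with $e^{-t}\leq|g|\leq1$, then there is a holomorphic row vector $\lambda$ with $\lambda g=1$ and $|\lambda|\leq C_0(1+t)e^{2t}$.}

\begin{lemma}
\label{lem_margin}
Let $E$ be a curve.
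\begin{enumerate}
\item If $\mu(E)>0$, then $T^*(E)\leq r\log(1/\mu(E))$.
\item If $t:=T^*(E)<\infty$, then $E$ has a frame $G$ with $e^{-t}\leq|{\wedge G}|\leq1$, and
$$
\mu(E)\geq\frac{e^{-2t}}{C_0\sqrt m\,(1+t)}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be a frame, with columns $G_1,\dots,G_m$, and put $g:=\wedge G$.

(1) Let $\Pi$ be a projection onto $E$ with norm $M$. With respect to $E(z)\oplus E(z)^\perp$, we have $\Pi(z)=\left[\begin{smallmatrix}I&Z\\0&0\end{smallmatrix}\right]$, where $Z$ has rank at most $r$. So the $m$th exterior power of $\Pi(z)$ has norm $\det(I+ZZ^*)^{1/2}\leq M^r$. It maps $g(0)$ to $f(z)g(z)$, where $f$ is holomorphic and $f(0)=1$. Thus
$$
\log|g|-\log|g(0)|\leq r\log M-\log|f|.
$$
The means of $\log|f|$ over circles about $0$ are nonnegative, and hence $T(E)\leq r\log M$. The same argument applies to every $E\circ\varphi$.

(2) Let $\omega$ be the least harmonic majorant of $\log|g|$. Then $T(E\circ\varphi)=(\omega-\log|g|)(\varphi(0))$. Multiplying $G_1$ by a holomorphic function of modulus $e^{-\omega}$, we arrange that $e^{-t}\leq|g|\leq1$. Take $\lambda$ from the corona theorem. Following Fuhrmann \cite{Fuh}, define
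$$
\Pi v:=\sum_{j=1}^m\lambda(G_1\wedge\dots\wedge G_{j-1}\wedge v\wedge G_{j+1}\wedge\dots\wedge G_m)\,G_j .
$$
Then $\Pi$ is holomorphic, $\ran\Pi\subset E$, and $\Pi G_j=G_j$. For fixed $z$ and $\lambda(z)$, the sum is multilinear and alternating in $G_1,\dots,G_m$, so it depends on them only through $g(z)$. We may therefore evaluate it using orthogonal columns of equal length. This gives $\|\Pi(z)\|\leq\sqrt m\,|\lambda(z)|\,|g(z)|$.
\end{proof}

\section{The characteristic obeys a Harnack inequality}
\label{sec_harnack}

Fix $\eps\in(0,1)$ and the corresponding $K$. For $x\geq0$, let
$$
a_K(x):=\arctan(Kx)-\arctan x,\qquad
\ell_K(x):=\frac12\log(1+K^2x^2)-\frac K2\log(1+x^2).
$$
For $t\in\mC$, the angle between the lines spanned by $(t,1)$ and $(Kt,1)$ is $a_K(|t|)$. We have
\begin{equation}
\label{eq_deriv}
a_K'(x)=\frac{(K-1)(1-Kx^2)}{(1+x^2)(1+K^2x^2)},\qquad \ell_K'(x)=Kx\,a_K'(x).
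\end{equation}
So both functions increase on $[0,K^{-1/2}]$ and have their global maximum at $K^{-1/2}$, where $a_K=\arcsin\eps$ and $\ell_K=c_K$.

If $\kappa(E,F)\leq\eps$, then each principal angle can be written uniquely as $\theta_j=a_K(x_j)$ with $x_j\in[0,K^{-1/2}]$. We define
$$
\psi_K(E,F):=\sum_{j=1}^m\ell_K(x_j).
$$
This function is continuous, it vanishes when $E=F$, and $0\leq\psi_K\leq rc_K$.

\begin{proposition}
\label{prop_psh}
The function
$$
U(G,H):=K\log|{\wedge G}|-\log|{\wedge H}|+\psi_K(\ran G,\ran H)
$$
is plurisubharmonic on the set of pairs of $n\times m$ matrices of rank $m$ with $\kappa(\ran G,\ran H)<\eps$.
\end{proposition}

\begin{proof}
We show that $U$ is locally a maximum of pluriharmonic functions. Write $E=\ran G$ and $F=\ran H$. Let $W\in\Gr$ be such that $E$ and $F$ are the graphs of linear maps $X,Y:W\to W^\perp$. Let $\widehat W$ be a matrix whose columns are an orthonormal basis of $W$, and put
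$$
\Phi(W;G,H):=K\log|\det\widehat W^*G|-\log|\det\widehat W^*H|.
$$
This does not depend on the basis. It is smooth, and for fixed $W$ it is pluriharmonic in $(G,H)$. We call $W$ {\em adapted} to $(E,F)$ if $Y=KX$ and $\|X\|<K^{-1/2}$.

\smallskip

\noindent {\em Step 1. An adapted subspace exists.} Decompose $E$ and $F$ into lines $E_j,F_j$ at angles $\theta_j=a_K(x_j)$, where now $x_j<K^{-1/2}$. The unitary group of a plane is transitive on pairs of lines at a given angle. So if $\theta_j>0$, then $E_j+F_j$ has an orthonormal basis $w_j,w_j'$ such that $w_j+x_jw_j'$ spans $E_j$ and $w_j+Kx_jw_j'$ spans $F_j$. If $\theta_j=0$, let $w_j$ span $E_j$. The span of $w_1,\dots,w_m$ is adapted.

\smallskip

\noindent {\em Step 2. If $W$ is adapted, then $\Phi(W;G,H)=U(G,H)$.} Let $x_1^2,\dots,x_m^2$ be the eigenvalues of $X^*X$, with $x_j\geq0$. The singular value decomposition of $X$ shows that the principal angles between $E$ and $F$ are the numbers $a_K(x_j)$. It also gives
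$$
|\det\widehat W^*G|=|{\wedge G}|\prod_j(1+x_j^2)^{-1/2},\qquad
|\det\widehat W^*H|=|{\wedge H}|\prod_j(1+K^2x_j^2)^{-1/2}.
$$
The claim follows on taking logarithms.

\smallskip

\noindent {\em Step 3. A subspace $W$ is a critical point of $\Phi(\cdot\,;G,H)$ if and only if $Y=KX$, and an adapted $W$ is a strict local maximum.} The graphs $W_Z$ of the linear maps $Z:W\to W^\perp$ form a chart about $W$. Using the orthonormal basis $\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right](I+Z^*Z)^{-1/2}$ of $W_Z$, we find
$$
\Phi(W_Z)-\Phi(W)=K\log|\det(I+Z^*X)|-\log|\det(I+Z^*Y)|-\frac{K-1}2\log\det(I+Z^*Z).
$$
The linear term is $\re\tr Z^*(KX-Y)$, which proves the first assertion. If $Y=KX$, then the right hand side equals
$$
\frac{K-1}2\Big(K\re\tr\big((Z^*X)^2\big)-\tr Z^*Z\Big)+O(\|Z\|^3).
$$
Since $|\tr((Z^*X)^2)|\leq\|X\|^2\tr Z^*Z$, the quadratic part is negative definite when $K\|X\|^2<1$.

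\smallskip

\noindent {\em Step 4. Conclusion.} Fix $(G_0,H_0)$ and an adapted subspace $W_0$. Choose a closed coordinate ball $\mathcal B$ about $W_0$ so small that, for $(G,H)=(G_0,H_0)$,
\begin{itemize}
\item[(a)] $E$ and $F$ are graphs over every $W\in\mathcal B$, with $\|X\|<K^{-1/2}$, and
\item[(b)] $\Phi(W;G,H)<\Phi(W_0;G,H)$ for all $W\in\partial\mathcal B$.
\end{itemize}
By compactness, (a) and (b) persist for $(G,H)$ near $(G_0,H_0)$. For these $(G,H)$, the maximum of $\Phi(\cdot\,;G,H)$ over $\mathcal B$ is attained at an interior point, by (b). That point is adapted, by Step~3 and (a). So Step~2 gives
$$
U(G,H)=\max_{W\in\mathcal B}\Phi(W;G,H)
$$
near $(G_0,H_0)$. A continuous supremum of pluriharmonic functions is plurisubharmonic.
\end{proof}

\begin{proof}[Proof of \eqref{eq_harnack} and of the equality statement]
The constants in \eqref{eq_K} are continuous in $\eps$, so we may assume that $d_c(E,F)<\eps$. Let $G,H$ be frames of $E,F$, and put $\psi(z):=\psi_K(E(z),F(z))$. The function $U(G(z),H(z))$ is subharmonic. Its mean value inequality on $|z|=\rho<1$ reads
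$$
T(\rho,F)\leq K\,T(\rho,E)+\frac1{2\pi}\int_0^{2\pi}\psi(\rho e^{it})\,dt-\psi(0).
$$
As $0\leq\psi\leq rc_K$, this gives \eqref{eq_harnack}. The case $\rho=1$ follows by passing to the limit.

For equality, let $\Delta$ be the $p\times m$ matrix with ones on the diagonal and zeros elsewhere. Take $P(z)=K^{-1/2}z\Delta$ and $Q=KP$. Then $d_c(P,Q)=\eps$, $T(P)=\frac r2\log(1+1/K)$ and $T(Q)=\frac r2\log(1+K)$.
\end{proof}

The optimality of $K$ is proved in Section~\ref{sec_optimal}.

\section{Stabilizability is robust up to distance one}

\begin{proof}[Proof of Theorem~\ref{thm_radius}]
By Lemma~\ref{lem_margin}, $P$ has a frame $G$ for which $\log|{\wedge G}|$ is bounded. Let $H$ be any frame of $Q$. Choose $\eps,\rho_0\in(0,1)$ such that $\kappa(P(z),Q(z))<\eps$ for $\rho_0<|z|<1$. On this annulus, $u(z):=U(G(z),H(z))$ is continuous and subharmonic, and $u+\log|{\wedge H}|$ is bounded.

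We modify $u$ so that it is defined on all of $\mD$. Fix $\rho_0<\rho_1<\rho_2<1$. If $A>0$ is large enough, then there is a real number $c$ with
$$
\max_{|z|=\rho_1}\big(u+A\log|z|\big)<c<\min_{|z|=\rho_2}\big(u+A\log|z|\big).
$$
Define
$$
v(z):=\begin{cases}
c&\textrm{if }|z|\leq\rho_1,\\
\max\{c,\;u(z)+A\log|z|\}&\textrm{if }\rho_1<|z|<\rho_2,\\
u(z)+A\log|z|&\textrm{if }\rho_2\leq|z|<1.
\end{cases}
$$
Then $v$ is subharmonic on $\mD$, and $\big|v+\log|{\wedge H}|\big|\leq B$ for some constant $B$. The mean value inequality for $v\circ\varphi$ gives $T(Q\circ\varphi)\leq2B$ for every automorphism $\varphi$. So $T^*(Q)<\infty$, and $Q$ is stabilizable by Lemmas~\ref{lem_margin} and \ref{lem_proj}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm_exponent}]
Suppose that $\mu(P)\geq b$ and $d_c(P,Q)\leq\eps$. Apply \eqref{eq_harnack} to $P\circ\varphi$ and $Q\circ\varphi$, and then use Lemma~\ref{lem_margin}(1). We get
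$$
T^*(Q)\leq K\,T^*(P)+rc_K\leq rK\log(1/b)+rc_K.
$$
Now Lemma~\ref{lem_margin}(2) gives the first inequality in \eqref{eq_exponent}.
\end{proof}

\section{The Harnack constant is optimal}
\label{sec_optimal}

In this section, numbers $x\in\mC$ are identified with the lines spanned by $(x,1)$. We use Poletsky's theorem \cite{Pol}, also proved by Bu and Schachermayer \cite{BuSch}:

\smallskip

\noindent {\em Let $\phi$ be a continuous real function on a domain $\Omega\subset\mC^d$. For $w\in\Omega$, let $u(w)$ be the infimum of $\frac1{2\pi}\int_0^{2\pi}\phi(f(e^{it}))\,dt$ over all maps $f:\overline\mD\to\Omega$ that are holomorphic near $\overline\mD$ and satisfy $f(0)=w$. Then $u$ is plurisubharmonic, or identically $-\infty$.}

\begin{proposition}
\label{prop_scalar}
Let $0<\eps<1$ and $R>0$. There are a scalar polynomial $P$ and a scalar rational function $Q$ such that $P(0)=Q(0)=0$, $\|P\|_\infty<R$, $d_c(P,Q)<\eps$, and
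$$
T(Q)\geq\frac K2\log(1+R^2)-1.
$$
\end{proposition}

\begin{proof}
Write $[H]$ for the line spanned by $H\in\mC^2\setminus\{0\}$. Apply Poletsky's theorem with
$$
\Omega:=\big\{(x,H)\in\mC\times(\mC^2\setminus\{0\}):|x|<R,\ \kappa(x,[H])<\eps\big\},\qquad\phi(x,H):=-\log|H|.
$$
Since $\Omega$ is invariant under scaling of $H$, the resulting function has the form
$$
u(x,H)=-\log|H|-V(x,[H]).
$$
Here $V(x,y)\geq0$ is the supremum of $T([h])$ over the discs $f=(P,h)$ in $\Omega$ with $P(0)=x$ and $[h(0)]=y$. For these discs $T(P)\leq\frac12\log(1+R^2)$, so $V$ is bounded, by \eqref{eq_harnack}. Hence $u$ is plurisubharmonic and $V$ is lower semicontinuous. We claim that
\begin{equation}
\label{eq_V}
V(0,0)\geq\frac K2\log(1+R^2).
\end{equation}
The proposition follows from this on replacing a nearly extremal disc by a Taylor polynomial of high degree.

Take $1<k<K$, $0<\eta<k$ and $0<R'<R$. The lower semicontinuous function
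$$
\Psi(x,y):=V(x,y)+\psi_k(x,y)+\frac{k-\eta}2\log(1+|x|^2)
$$
attains its minimum over the compact set
$$
\Sigma:=\Big\{(x,y):|x|\leq R',\ \kappa(x,y)\leq\frac{k-1}{k+1}\Big\}
$$
at some point $(x_0,y_0)$. We show that $|x_0|=R'$.

Suppose that $|x_0|<R'$. There are a unitary matrix $S$ and a number $t_0\in[0,k^{-1/2}]$ such that the vectors
$$
G(t):=S\begin{bmatrix}t\\1\end{bmatrix},\qquad H(t):=S\begin{bmatrix}kt\\1\end{bmatrix}
$$
span $x_0$ and $y_0$ when $t=t_0$. For complex $t$ near $t_0$, put $x(t):=G_1(t)/G_2(t)$ and $y(t):=[H(t)]$. The angle between these lines is $a_k(|t|)$, which never exceeds $\arcsin\frac{k-1}{k+1}$. So $(x(t),y(t))\in\Sigma$ for all $t$ near $t_0$, even when $t_0=k^{-1/2}$.

Next we check that
\begin{equation}
\label{eq_cubic}
\psi_k(x(t),y(t))=\ell_k(|t|)+O(|t-t_0|^3).
\end{equation}
For $|t|\leq k^{-1/2}$ this holds with no error term. So only the case $t_0=k^{-1/2}$ and $|t|=t_0e^{s}$ with $s>0$ remains. Since $a_k(t_0e^s)=a_k(t_0e^{-s})$, the left hand side is then $\ell_k(t_0e^{-s})$. The function $\ell_k(t_0e^{-s})-\ell_k(t_0e^s)$ is odd in $s$, and its derivative at $0$ vanishes by \eqref{eq_deriv}. It is therefore $O(s^3)$, which proves \eqref{eq_cubic}.

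We have $|H(t)|^2=1+k^2|t|^2$ and $1+|x(t)|^2=(1+|t|^2)/|G_2(t)|^2$. Together with \eqref{eq_cubic}, this gives
$$
\Psi(x(t),y(t))=-u(x(t),H(t))-(k-\eta)\log|G_2(t)|-\frac\eta2\log(1+|t|^2)+O(|t-t_0|^3).
$$
The first term is superharmonic, the second is harmonic, and the third has strictly negative Laplacian. So the mean of the left hand side over a small circle $|t-t_0|=\rho$ is at most $\Psi(x_0,y_0)-c\rho^2+O(\rho^3)$, with $c>0$. This contradicts minimality.

Hence $|x_0|=R'$. As $V$ and $\psi_k$ are nonnegative,
$$
V(0,0)=\Psi(0,0)\geq\Psi(x_0,y_0)\geq\frac{k-\eta}2\log(1+R'^2).
$$
Letting $k\to K$, $\eta\to0$ and $R'\to R$, we obtain \eqref{eq_V}.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm_harnack}]
The pairs in Proposition~\ref{prop_scalar} satisfy $T(P)\leq\frac12\log(1+R^2)$. So for $0\leq k<K$, we have $T(Q)-k\,T(P)\to\infty$ as $R\to\infty$. Adding zero rows and columns gives examples of any size.
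\end{proof}

\section{The exponent is optimal}
\label{sec_exponent}

Proposition~\ref{prop_scalar} accounts for the factor $K$ in the exponent $2rK$. The factors $r$ and $2$ come from two further perturbations, both of which can be made small.

In this section all frames have entries in $\calR$ and full rank on $\overline\mD$. A {\em coframe} of a curve $E$ is a matrix $L$ over $\calR$, of full row rank on $\overline\mD$, with $\ker L(z)=E(z)$. The ring $\calR$ is a principal ideal domain whose maximal ideals are given by the points of $\overline\mD$. So a frame $G$ has a left inverse $G^\sharp$ over $\calR$, and a coframe $L$ has a right inverse $L^\sharp$ over $\calR$.

\begin{definition}
A curve is {\em $\sigma$-degenerate} if it has a frame $G$ and a coframe $L$ such that $G^*G\geq I$ and $LL^*\geq I$ on $\mT$, while
$$
|G(0)\xi|\leq\sigma\quad\textrm{and}\quad|L(0)^*\zeta|\leq\sigma
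$$
for some unit vectors $\xi,\zeta$.
\end{definition}

Both perturbations use the following lemma.

\begin{lemma}
\label{lem_twist}
Let $G(z,w)$ be an $n\times m$ matrix of rank $m$ on $\overline\mD\times\overline\mD$, each of whose entries is an element of $\calR$ evaluated at $z$ or at $w$. Let $A$ be an invertible matrix over $\calR[1/z]$ with $\|A-I\|<a$ on $\mT$. Suppose that
$$
A(z)G(z,0)=G(z,0)B
$$
for a constant invertible matrix $B$. Then for all large $N$, the function $G_N(z):=A(z)G(z,z^N)$ has entries in $\calR$ and rank $m$ on $\overline\mD$. Moreover, $G_N(0)=G(0,0)B$, and
$$
\kappa\big(\ran G_N(z),\ran G(z,z^N)\big)<a\qquad(z\in\overline\mD).
$$
\end{lemma}

\begin{proof}
Choose $\rho\in(0,1)$ such that $\|A(z)-I\|<a$ for $\rho\leq|z|\leq1$. On this annulus the claims follow from \eqref{eq_kappa} and the invertibility of $A(z)$. On $|z|\leq\rho$, we have
$$
G_N(z)-G(z,0)B=A(z)\big(G(z,z^N)-G(z,0)\big)=O(|z|^{N-d}),
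$$
where $d$ is the order of the pole of $A$ at $0$, and the implied constant is independent of $N$. For $N>d$ this difference is holomorphic and vanishes at $0$, and it tends to $0$ uniformly as $N\to\infty$. So on $|z|\leq\rho$, both ranges converge uniformly to $\ran G(z,0)$.
\end{proof}

The first perturbation multiplies the degeneracies of two curves.

\begin{lemma}
\label{lem_product}
Let $E_1$ be $\sigma_1$-degenerate, let $E_2$ be $\sigma_2$-degenerate, and let $0<\eta<1/4$. Then there are an integer $N\geq1$ and a $(2\sigma_1\sigma_2/\eta)$-degenerate curve $E$ such that $E(0)=E_1(0)\oplus E_2(0)$ and
$$
\kappa\big(E(z),E_1(z)\oplus E_2(z^N)\big)<3\eta\qquad(z\in\overline\mD).
$$
\end{lemma}

\begin{proof}
Let $G_j,L_j,\xi_j,\zeta_j$ be the data for $E_j$. Put
$$
s:=|G_2(0)\xi_2|,\quad s':=|L_2(0)^*\zeta_2|,\quad x:=G_2(0)\xi_2/s,\quad y:=L_2(0)^*\zeta_2/s'.
$$
Then $x\in E_2(0)$ and $y\perp E_2(0)$ are unit vectors.

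There is a row $\alpha$ over $\calR[1/z]$ with $\alpha G_1=\xi_1^*$ and $|\alpha|\leq2$ on $\mT$. Indeed, $\xi_1^*(G_1^*G_1)^{-1}G_1^*$ has norm at most $1$ on $\mT$. Approximate it closely on $\mT$ by a Laurent polynomial $\alpha_0$, and take $\alpha:=\alpha_0+(\xi_1^*-\alpha_0G_1)G_1^\sharp$. In the same way, there is a column $\beta$ over $\calR[1/z]$ with $L_1\beta=\zeta_1$ and $|\beta|\leq2$ on $\mT$. Since $y^*x=0$, the matrices
$$
A:=\begin{bmatrix}I&-\eta\beta y^*\\ \eta x\alpha&I-\eta^2x\alpha\beta y^*\end{bmatrix},\qquad
A^{-1}=\begin{bmatrix}I&\eta\beta y^*\\-\eta x\alpha&I\end{bmatrix}
$$
are inverse to each other. On $\mT$, both are at distance less than $3\eta$ from $I$.

Let $G(z,w):=\diag(G_1(z),G_2(w))$ and $L(z,w):=\diag(L_1(z),L_2(w))$. Using $y^*G_2(0)=0$ and $L_2(0)x=0$, we compute
\begin{align*}
A(z)G(z,0)&=\begin{bmatrix}G_1(z)&0\\ \eta x\xi_1^*&G_2(0)\end{bmatrix}
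=G(z,0)\begin{bmatrix}I&0\\ (\eta/s)\,\xi_2\xi_1^*&I\end{bmatrix},\\
L(z,0)A(z)^{-1}&=\begin{bmatrix}L_1(z)&\eta\zeta_1y^*\\0&L_2(0)\end{bmatrix}
=\begin{bmatrix}I&(\eta/s')\,\zeta_1\zeta_2^*\\0&I\end{bmatrix}L(z,0).
\end{align*}
Apply Lemma~\ref{lem_twist} to $G$ and $A$, and also to the transposes of $L$ and $A^{-1}$. For large $N$,
$$
\widetilde G(z):=A(z)G(z,z^N)\quad\textrm{and}\quad\widetilde L(z):=L(z,z^N)A(z)^{-1}
$$
have entries in $\calR$ and full rank on $\overline\mD$. As $\widetilde L\widetilde G=0$, they are a frame and a coframe of one curve $E$. This curve has the stated value at $0$ and satisfies the stated distance bound.

The values $\widetilde G(0)$ and $\widetilde L(0)$ are the two matrices computed above, taken at $z=0$. Hence the vectors
$$
v:=\begin{bmatrix}\xi_1\\-(\eta/s)\xi_2\end{bmatrix},\qquad
v':=\begin{bmatrix}\zeta_1\\-(\eta/s')\zeta_2\end{bmatrix}
$$
satisfy $|\widetilde G(0)v|=|G_1(0)\xi_1|\leq\sigma_1$ and $|\widetilde L(0)^*v'|=|L_1(0)^*\zeta_1|\leq\sigma_1$. Both vectors have length at least $\eta/\sigma_2$. Finally, $\|A^{\pm1}\|\leq2$ on $\mT$. So $2\widetilde G$, $2\widetilde L$, $v/|v|$ and $v'/|v'|$ show that $E$ is $(2\sigma_1\sigma_2/\eta)$-degenerate.
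\end{proof}

The second perturbation turns degeneracy $\sigma$ into a margin of order at most $\sigma^2$.

\begin{lemma}
\label{lem_square}
Let $E$ be $\sigma$-degenerate, and let $0<\eta<1/4$. Then there are an integer $N\geq 2$ and a curve $F$ with a frame over $\calR$ such that $F(0)=E(0)$, $\kappa(F(z),E(z^N))<2\eta$ on $\overline\mD$, and
$$
\mu(F)\leq4\sigma^2/\eta.
$$
\end{lemma}

\begin{proof}
Let $G,L,\xi,\zeta$ be the data for $E$. As before, put $s:=|G(0)\xi|$, $s':=|L(0)^*\zeta|$, $x:=G(0)\xi/s$ and $y:=L(0)^*\zeta/s'$. The matrix $A(z):=I+\eta z^{-1}xy^*$ has inverse $I-\eta z^{-1}xy^*$, and $A(z)G(0)=G(0)$. By Lemma~\ref{lem_twist}, for large $N\geq2$ the function
$$
\widetilde G(z):=(I+\eta z^{-1}xy^*)\,G(z^N)
$$
is a frame of a curve $F$ that satisfies the distance bound, and $\widetilde G(0)=G(0)$.

Let $\Pi$ be a projection onto $F$, with norm $M$, and put $\Lambda:=\widetilde G^\sharp\Pi$. Then $\Pi=\widetilde G\Lambda$ and $\Lambda\widetilde G=I$. Since $\widetilde G^*\widetilde G\geq I/4$ on $\mT$, we have $\|\Lambda\|_\infty\leq2M$. Write
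$$
\Lambda(z)=\sum_{j=0}^{N-1}z^j\Lambda_j(z^N).
$$
Averaging over the $N$th roots of unity shows that $\|\Lambda_j\|_\infty\leq2M$. In the identity $\Lambda\widetilde G=I$, collect the powers of $z$ whose exponent is congruent to $-1$ modulo $N$. With $w=z^N$, this gives
$$
S(w)G(w)=0,\qquad\textrm{where }S(w):=w\Lambda_{N-1}(w)+\eta\Lambda_0(w)xy^*.
$$
So $S=VL$, where $V:=SL^\sharp$ is bounded and holomorphic. As $LL^*\geq I$ on $\mT$, we get $\|V\|_\infty\leq\|S\|_\infty\leq4M$.

Now evaluate at $0$. Since $\Lambda(0)G(0)=I$, we have $\Lambda_0(0)x=\xi/s$, and so
$$
V(0)L(0)=S(0)=\frac\eta{ss'}\,\xi\zeta^*L(0).
$$
The matrix $L(0)$ is surjective, and hence $V(0)=\frac{\eta}{ss'}\xi\zeta^*$. Therefore $4M\geq\eta/(ss')\geq\eta/\sigma^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm_exponent}]
Since $\mu\leq1$ always and $P=Q=0$ is an admissible pair, it is enough to treat small $b$. Put
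$$
\eta:=\frac1{\log(1/b)},\qquad\eps':=\eps-3r\eta,\qquad K':=\frac{1+\eps'}{1-\eps'},\qquad R:=\sqrt{b^{-2}-1},
$$
and assume that $\eta<1/4$ and $\eps'>0$. Note that $K-K'\leq6r\eta/(1-\eps)^2$.

Let $P_0,Q_0$ be the scalar pair that Proposition~\ref{prop_scalar} gives for $\eps'$ and $R$. By the Fej\'er--Riesz theorem, $Q_0$ has a frame $G=(g_1,g_2)^\top$ over $\calR$ with $|G|=1$ on $\mT$. Then $|G(0)|=e^{-T(Q_0)}$, and $[g_2\;\;{-g_1}]$ is a coframe. So $Q_0$ is $\sigma$-degenerate, where
$$
\sigma:=e\,b^{K'}\leq e^{1+6r/(1-\eps)^2}\,b^K.
$$
Starting from $Q_0$, apply Lemma~\ref{lem_product} a total of $r-1$ times, each time with $E_2=Q_0$. The result is $(2/\eta)^{r-1}\sigma^r$-degenerate. Then apply Lemma~\ref{lem_square}. We obtain a curve $F$ of $r$-dimensional subspaces of $\mC^{2r}$ with
$$
\mu(F)\leq\frac4\eta\Big(\frac2\eta\Big)^{2r-2}\sigma^{2r}\leq C_2\,b^{2rK}\Big(\log\frac1b\Big)^{2r-1}.
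$$
Reorder the coordinates so that the outputs come first. Then $F$ is at distance at most $3r\eta$ from $\diag(Q_0(z^{N_1}),\dots,Q_0(z^{N_r}))$, for certain positive integers $N_j$. Also, $F(0)$ is the graph of the zero matrix, so $F$ is the graph of a rational $r\times r$ plant $Q$. Let
$$
P(z):=\diag\big(P_0(z^{N_1}),\dots,P_0(z^{N_r})\big).
$$
Then $d_c(P,Q)\leq\eps'+3r\eta=\eps$. The controller $C=0$ shows that $\mu(P)\geq(1+R^2)^{-1/2}=b$.

Finally, add zero rows or columns to make $P$ and $Q$ of size $p\times m$. This changes neither $d_c(P,Q)$ nor $\|P\|_\infty$. It does not increase $\mu(Q)$, because a projection onto the enlarged graph, compressed to $\mC^{2r}$, is a projection onto $F$.
\end{proof}

\section{Two examples}
\label{sec_examples}

\subsection{Boundary values are not enough}

On the right half plane, for $k>0$, consider
$$
P(s)=ke^{-s},\qquad Q(s)=k(1+s)e^{-s}.
$$
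The plant $P$ is stable. On the imaginary axis,
$$
\kappa(P(s),Q(s))=\frac{k|s|}{\sqrt{1+k^2}\sqrt{1+k^2|1+s|^2}}\leq\frac1k.
$$
Also $\kappa(P(s),Q(s))<1$ at every point of the half plane, because $1+\overline{P(s)}Q(s)$ has positive real part.

However, $Q$ is of a well-known type that cannot be stabilized. A projection onto $Q$ would give $X,Y\in H^\infty$ with $XQ+Y=1$ and $QY\in H^\infty$. Then $(1+s)Y$ is bounded on the imaginary axis, and hence in the half plane, since $1/(1+s)$ is outer. So $XQ+Y\to0$ as $s\to+\infty$ along the real axis, a contradiction.

Thus the hypothesis of Theorem~\ref{thm_radius} can be replaced neither by a plant independent bound on the boundary values of $\kappa$, nor by the pointwise inequality $\kappa<1$.

\subsection{Finite size is needed}

Fix $\eta\in(0,1/3)$. Let $J$ be the $r\times r$ shift, given by $(Jy)_i=y_{i+1}$ with $y_{r+1}:=0$. Put
$$
B:=\frac\eta2(I+2J),\quad D(z):=\diag(z^{N_1},\dots,z^{N_r}),\quad P_r:=\frac2\eta D,\quad Q_r:=B^{-1}D.
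$$
Choose $N_1\geq 1$ so that $|z|^{N_1}\|B^{-1}\|\leq1$ for $|z|\leq1-1/r$. Then let $N_1<N_2<\dots<N_r$ grow so fast that $|z|^{N_i}<1/2$ implies $|z|^{N_{i+1}}\|B^{-1}\|<\eta/2$.

We claim that $d_c(P_r,Q_r)\leq3\eta$. Fix $z$, and let $j$ be the first index with $|z|^{N_j}<1/2$, or $j=r+1$ if there is none. Let $(y,u)$ be a unit vector with $By=D(z)u$. As $B^{-1}$ is upper triangular, the vector $(y_i)_{i>j}$ has norm at most $\eta/2$. Replace $u_i$ by $u_i-\eta z^{-N_i}y_{i+1}$ for $i<j$, and replace $y_i$ by $y_i+2y_{i+1}$ for $i\geq j$. The new vector lies in the graph of $P_r(z)$, and it is within $3\eta$ of $(y,u)$. This proves the claim.

Next, $L:=[B\;\;{-D}]$ is a coframe of $Q_r$ with $LL^*\geq I$ on $\mT$. If $\Pi$ is a projection onto $Q_r$, then $I-\Pi=VL$, where $V$ is holomorphic, $LV=I$ and $\|V\|_\infty\leq1+\|\Pi\|_\infty$. Evaluating $LV=I$ at $0$ gives
$$
1+\|\Pi\|_\infty\geq\|B^{-1}\|\geq2^r/\eta.
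$$

By the choice of $N_1$, the direct sums $P:=\bigoplus_rP_r$ and $Q:=\bigoplus_rQ_r$ are holomorphic functions on $\mD$ whose values are bounded operators on $\ell^2$. The plant $P$ is stable, and the gap between the graphs of $P(z)$ and $Q(z)$ is at most $3\eta$ for all $z$. A bounded holomorphic projection onto the graph of $Q$ would compress to projections onto all the $Q_r$ with a common bound, which is impossible. So for plants with infinitely many inputs and outputs, there is no positive plant independent radius of stabilizability.

\end{document}
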